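# Extra Components in the γ-Connected Assignment Problem on Paths and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the γ-connected assignment problem, each vertex of a graph receives one of k colors at minimum total cost, and color q may form at most γ_q connected components. We ask by what factor ρ these limits must be exceeded to reach a nearly optimal cost in polynomial time, when k is part of the input. For paths with non-negative costs, we give a deterministic algorithm with ρ = O(log k/(ε log log k)) and cost at most 1+ε times the linear programming bound. For fixed ε, this order of ρ is the best possible with respect to that bound. Other methods cannot do much better. On paths, attaining any constant ρ is NP-hard, whatever the approximation ratio on the cost, and ρ = Ω(log k/(log log k)²) is necessary unless NP has quasi-polynomial algorithms. Under the same assumption, trees require ρ > (log k)^{2−ε}, so they are strictly harder than paths.

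**Keywords:** Assignment, Connectivity, Bicriteria Approximation, Rounding, Integrality Gap

## 1 Introduction

Consider a graph $G=(V,E)$ on $n$ vertices, $k$ colors, a cost $c_{iq}$ for giving color $q$ to vertex $i$, and positive integers $\gamma_1,\ldots,\gamma_k$. The *γ-CONNECTED ASSIGNMENT PROBLEM* (γ-CAP) of Poggi de Aragão and Uchoa [11] asks for a cheapest coloring in which each color $q$ induces at most $\gamma_q$ components. We assume non-negative costs. This can always be arranged by subtracting $\min_q c_{iq}$ from the costs of each vertex $i$, and approximation ratios then refer to the shifted costs. The limits $\gamma_q$ are often negotiable:

**Example 1** *A cooperative leases the plots along an irrigation canal to many tenants, and knows the cost of each tenant working each plot. Every separate stretch of land needs its own pump, and tenant $q$ owns $\gamma_q$ pumps. The cooperative is unable to compute the best plan, but it can lend more pumps. It wants to know how many it should offer to be sure of finding a plan that is almost as cheap.*

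Call an assignment **ρ-relaxed** if each color $q$ induces at most $\rho\gamma_q$ components, and let $OPT_\rho$ be the least cost of such an assignment. Let $z\le OPT_1$ be the bound given by the linear relaxation of the column formulation F2 of [11], recalled in section 3. Our question is: *how large must ρ be for a ρ-relaxed assignment of cost close to $z$, or to $OPT_1$, to be found in polynomial time?*

On trees, the dynamic programming algorithm of [11] is exact, and polynomial for fixed $k$. When $k$ is part of the input, even paths are NP-hard, because γ-CAP contains the convex recoloring problem of Moran and Snir [9]. That special case has a 2-approximation on paths [8]. Its version with several components per color was studied by Moura and Wakabayashi [10]. These works keep the limits on the components strict.

The closest results with relaxed limits concern shortest paths under many budget constraints, which include γ-CAP on a path. Li, Xu and Zhang [7] exceed the budgets by a factor $O(\log n\log k)$ in quasi-polynomial time. Bamas, Li and Rohwedder [3] treat general dynamic programs, and also obtain a factor $O(n^\varepsilon)$ in polynomial time. Carlson, Makarychev and Mosenzon [5] show that a factor of nearly $\log^2 n$ is unavoidable for such path problems, unless NP has subexponential algorithms.

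We show that γ-CAP on paths lies well below this barrier. A factor $O(\log k/\log\log k)$ suffices in polynomial time, with cost at most $(1+\varepsilon)z$ for any fixed $\varepsilon>0$. This is optimal with respect to $z$. Unless NP has quasi-polynomial algorithms, it is also within a factor $O(\log\log k)$ of what any polynomial algorithm can achieve. We do not close that last gap, and for general trees we prove only lower bounds.

Section 2 contains the hardness results. Section 3 presents the algorithm. Section 4 gives matching instances and the resulting trade-off between ρ and the cost. Logarithms are in base 2, and $[j]=\{1,\ldots,j\}$.

## 2 Problem Complexity

We work with the following promise problem.

> **ρ-Gap Problem**
> **Instance:** A γ-CAP instance with costs in $\{0,1\}$ and all $\gamma_q=1$, such that either $OPT_1=0$ or $OPT_\rho>0$.
> **Question:** Is $OPT_1=0$?

An algorithm that returns a ρ-relaxed assignment of cost at most $\alpha\cdot OPT_1$ solves this problem, however large $\alpha$ is. We describe instances by saying which colors are *allowed* at each vertex. These have cost 0, and the others have cost 1.

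Both reductions start from Label Cover. An instance is a bipartite multigraph, whose vertices and edges we call *variables* and *constraints*, with a map $\pi_{e,u}:\Sigma\to\Sigma'$ for each constraint $e$ and each end $u$ of $e$. A pair of labels $(\sigma,\sigma')\in\Sigma^2$ *satisfies* $e=uv$ if $\pi_{e,u}(\sigma)=\pi_{e,v}(\sigma')$. The PCP theorem [2] and parallel repetition [12] give the following (see theorem 2.2 of [5]).

> From a 3-SAT formula $\varphi$ of size $N$ and $0<\delta\le 1/2$, one can build in time $N^{O(\log(1/\delta))}$ an instance with $|\Sigma|,|\Sigma'|\le\delta^{-O(1)}$. If $\varphi$ is satisfiable, some labeling of the variables satisfies all constraints. Otherwise, every labeling satisfies at most a fraction $\delta$ of them.

In the second case we also have:

**(L)** *If each variable has a list of at most $d$ labels, then the lists contain a satisfying pair for at most a fraction $\delta d^2$ of the constraints.*

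This follows by drawing a random label from each non-empty list. Throughout the section, $\rho\ge2$ is an integer, $\delta=1/(8(32\rho)^2)$ and $|\Sigma|\ge 2$.

### 2.1 Paths

A **colored forest** is a rooted forest in which some leaves are *terminals* and some nodes carry a color. No colored node may have a proper ancestor of the same color. A **cut** is a set of colored nodes meeting every path from a root to a terminal. Its **load** is the largest number of its nodes that share a color. When the colors are the levels of a tree, minimizing the load is the fire containment problem, for which Adjiashvili, Baggio and Zenklusen [1] give a constant factor approximation. Arbitrary colors turn out to be much harder.

A colored forest defines an instance on a path. List the nodes in preorder and replace each node $u$ by two consecutive vertices $s_u,v_u$. Let $I_u$ be the interval from $v_u$ to the last vertex arising from the subtree of $u$. The color of $u$, if any, is allowed on $I_u$. Each vertex, except the vertices $v_u$ of terminals, also has a private color allowed nowhere else.

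**Lemma 1** *A cut of load at most 1 yields an assignment of allowed colors with at most one component per color. An assignment of allowed colors with at most $t$ components per color yields a cut of load at most $t$.*

**Proof:** Given the cut, take the maximal intervals $I_u$ among its nodes and give each the color of $u$. All remaining vertices have private colors.

Given the assignment, let $X$ be the set of colored nodes $u$ whose color is used on $I_u$. The vertex $v_w$ of a terminal $w$ must take the color of $w$ or of an ancestor, so $X$ is a cut. Suppose $u$ precedes $u'$ and they have the same color. Then $s_{u'}$ lies between $I_u$ and $I_{u'}$. It belongs only to intervals of proper ancestors of $u'$, so it does not allow that color. Hence distinct nodes of $X$ account for distinct components. ∎

**Theorem 1** *On paths, the ρ-Gap Problem is NP-hard for every fixed ρ. Moreover, there is a constant $c>0$ such that it has no polynomial algorithm for $\rho=c\log k/(\log\log k)^2$, unless $NP\subseteq DTIME(N^{O((\log\log N)^2)})$.*

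**Proof:** A ***j*-gadget** is a colored forest with $j$ trees and two properties:

- **(Y)** If $\varphi$ is satisfiable, each tree, taken alone, has a cut of load at most 1.
- **(N)** If $\varphi$ is unsatisfiable, the whole forest has no cut of load at most ρ.

By lemma 1, we need a 1-gadget. For $j>\rho$, a set of $j$ isolated terminals of one color is a $j$-gadget. For $j\le\rho$, we build a $j$-gadget from a $j'$-gadget, where $j'=\lceil3j/2\rceil$.

As in [5], the recursion increases the number of partial solutions competing for a resource. The difficulty here is that a forest has no node at which one must choose a label. We use small cuts to eliminate labels gradually, until a short list remains.

*Construction.* Put $d=\lceil32\rho/j\rceil$ and $D=\lceil2d\ln|\Sigma|\rceil$. Fix a rule that splits any subset of $\Sigma$ into $d$ numbered parts, possibly empty, whose sizes differ by at most one.

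A *history* $\eta$ is a sequence of at most $2D$ pairs $(i,J)$, with $i\in[d]$ and $J\subseteq[j]$. It is *complete* if its length is $2D$. For each $a\in[j]$ it defines a list $A(\eta,a)$. The empty history gives $\Sigma$. Appending $(i,J)$ deletes the $i$-th part of the current list if $a\in J$, and changes nothing otherwise.

A deletion removes at least a fraction $1/(2d)$ of any list with $d$ or more labels. Therefore a list that has undergone $D$ deletions has fewer than $d$ labels.

Tree $a$ has an uncolored root and the following nodes, for each variable $u$ and history $\eta$.

1. There is an uncolored node $P(u,\eta,a)$. If $\eta$ is empty, it is a child of the root.
2. If $\eta$ is not complete, $P(u,\eta,a)$ has children $Q(u,\eta,a,i)$, $i\in[d]$. They have color $(u,\eta)$, which is shared by the $j$ trees.
3. If $\eta'$ is $\eta$ followed by $(i,J)$, the parent of $P(u,\eta',a)$ is $Q(u,\eta,a,i)$ when $a\in J$, and $P(u,\eta,a)$ otherwise.

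Next, consider each constraint $e=uv$ and each pair of complete histories $\eta,\eta'$. Let $Z$ be the set of indices $a$ such that no pair in $A(\eta,a)\times A(\eta',a)$ satisfies $e$. If $2|Z|\ge j'$, add a copy of the $j'$-gadget with new colors. Attach its $j'$ roots as children of distinct nodes among
$$P(u,\eta,a),\quad P(v,\eta',a)\qquad(a\in Z).$$
The terminals are those of the copies. The result is a colored forest.

*Property (Y).* Fix a satisfying labeling $\ell$ and a tree $a$. Select $Q(u,\eta,a,i)$ whenever the $i$-th part of $A(\eta,a)$ contains $\ell(u)$. This uses each color at most once. Every node $P(u,\eta,a)$ with $\ell(u)\notin A(\eta,a)$ now has a selected ancestor.

A copy has at most two of its trees attached to tree $a$, and has none unless $a\in Z$. In that case $\ell(u)\notin A(\eta,a)$ or $\ell(v)\notin A(\eta',a)$. So at most one tree of each copy remains to be cut, and we apply (Y) to it.

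*Property (N).* Suppose $\varphi$ is unsatisfiable and $X$ is a cut of load at most ρ. Call a node *open* if neither it nor any ancestor belongs to $X$.

For each variable $u$ we grow a complete history $\eta_u$, keeping all $j$ nodes $P(u,\eta,a)$ open. Given $\eta$, some $i$ has $Q(u,\eta,a,i)\in X$ for at most $\rho/d\le j/32$ indices $a$. Append $(i,J)$, where $J$ consists of the other indices.

Over the $2D$ steps, indices are left out of $J$ at most $Dj/16$ times in total. An index whose final list has $d$ or more labels was left out more than $D$ times. Hence, for each $u$, at most $j/16$ of the lists $A(\eta_u,a)$ are this long.

For each $a$, apply (L) to the lists $A(\eta_u,a)$, replacing the long ones by empty lists. Since $\delta d^2\le1/8$, averaging gives a constraint $e=uv$ for which at most $j/8$ indices have a satisfying pair in their short lists. At most $j/8$ indices have a long list at $u$ or $v$. So the set $Z$ of $(e,\eta_u,\eta_v)$ has $|Z|\ge3j/4$, and $2|Z|\ge j'$.

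The corresponding copy exists, and all its roots have open parents. Thus $X$ contains a cut of this copy, contradicting its property (N).

*Size.* The logarithm of the number of histories is
$$O\big(D(\log d+j)\big)=O\big((\rho/j)\log^2\rho+\rho\log\rho\big).$$
Each stage multiplies the size by at most $N^{O(\log\rho)}$ times the square of the number of histories. There are $O(\log\rho)$ stages, and their values of $j$ grow geometrically. Therefore the 1-gadget is built in time
$$2^{O((\rho+\log N)\log^2\rho)}.$$
This is polynomial for fixed ρ. For the second statement, take $\rho=\lceil\log N\rceil$ and add colors allowed nowhere until $\log k=\Theta(\rho\log^2\rho)$. Then $\rho=\Theta(\log k/(\log\log k)^2)$, and the size is $N^{O((\log\log N)^2)}$. ∎

### 2.2 Trees

When $G$ is a tree, the color of a vertex can choose a label directly. This lets us use the amplification of Carlson, Makarychev and Mosenzon [5], and the variance argument below is theirs. What we add is its encoding by connected colors, in a form that withstands extra components.

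**Theorem 2** *Let $0<\varepsilon<1$. On trees, the ρ-Gap Problem has no polynomial algorithm for $\rho=(\log k)^{2-\varepsilon}$, unless $NP\subseteq DTIME(2^{(\log N)^{O(1)}})$.*

**Proof:** Put $s(u)=1$ for the variables on one side of the bipartition and $s(u)=-1$ for the others. Encode $\Sigma'$ by binary vectors of length $\lceil\log|\Sigma'|\rceil$, and let $\mathcal F$ be the family of all functions $x\mapsto\pm(-1)^{\alpha\cdot x}$.

Define $j_0=1$ and $j_{i+1}=\lceil j_i+\sqrt{j_i/2}\,\rceil$. Let $H=O(\sqrt\rho)$ be the first index with $j_H>\rho$, and put $R=2\rho^2H|\Sigma|+1$. A *letter* is a triple $(e,f,r)$, where $e$ is a constraint, $f\in\mathcal F$ and $r\in[R]$.

*Construction.* We define a forest $B(w)$ for each word $w$ of length at most $H$. If $|w|=H$, it is a single vertex that *owns* color $w$. This color is allowed on all copies of $B(w)$ and nowhere else.

If $|w|<H$, the forest has a root $o_u$ for each variable $u$. This root owns colors $(o_u,\sigma)$, $\sigma\in\Sigma$, which are new in every copy of $B(w)$. For each $\sigma$, and each letter $(e,f,r)$ with $u\in e$ and $f(\pi_{e,u}(\sigma))=s(u)$, take a new copy of $B(w(e,f,r))$ and make its roots children of $o_u$. These copies form *branch* $\sigma$ of $o_u$. Color $(o_u,\sigma)$ is allowed at $o_u$ and throughout its branches other than $\sigma$.

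The tree $G$ is $B(\emptyset)$ with a new vertex, having a private color, joined to its roots.

*Satisfiable case.* Let $\ell$ be a satisfying labeling, and call $B(\emptyset)$ active. In an active copy, give color $(o_u,\ell(u))$ to $o_u$ and to all its branches other than $\ell(u)$. The copies forming branch $\ell(u)$ become active. An active copy with $|w|=H$ takes color $w$.

For each letter $(e,f,r)$, exactly one end $u$ of $e$ has $f(\pi_{e,u}(\ell(u)))=s(u)$. So each word has exactly one active copy, and $OPT_1=0$.

*Unsatisfiable case.* Suppose there is a ρ-relaxed assignment of cost 0. Call a copy *clean* if each of its roots takes a color that it owns. We claim that for each $i\le H$, some word $w$ of length $i$ has $j_i$ clean copies of $B(w)$. For $i=H$ this gives more than ρ components of color $w$, a contradiction.

The claim holds for $i=0$. Suppose it holds for some $i<H$, and put $j=j_i\le\rho$. The clean copies define labelings $\ell_1,\ldots,\ell_j$. Since $\delta\rho^2<1$, (L) gives a constraint $e=uv$ such that $\pi_{e,u}(\ell_a(u))\ne\pi_{e,v}(\ell_{a'}(v))$ for all $a,a'$. Write
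$$S(f)=\sum_{a=1}^j\Big(s(u)f\big(\pi_{e,u}(\ell_a(u))\big)+s(v)f\big(\pi_{e,v}(\ell_a(v))\big)\Big)=\sum_x\mu_xf(x).$$
No cancellation occurs, so the integers $\mu_x$ have $\sum|\mu_x|=2j$. The mean of $S(f)^2$ over $\mathcal F$ is $\sum\mu_x^2\ge2j$. As $\mathcal F$ is closed under negation, some $f$ has $S(f)\ge\sqrt{2j}$. Hence at least $j_{i+1}$ of the $2j$ terms equal 1.

Each such term corresponds to a root $o$, colored $(o,\sigma)$, whose branch $\sigma$ contains a copy of $B(w(e,f,r))$ for every $r$. A child of $o$ in this branch cannot take the color of $o$, so it is the top vertex of a component. If it does not own its color, that color is one of at most $H|\Sigma|$ colors owned by $o$ or its ancestors. Thus at most $\rho H|\Sigma|$ copies in the branch are not clean. Over all these roots, fewer than $R$ values of $r$ are affected. Any other value proves the claim for $i+1$.

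*Size.* The instance is built in time $N^{O(\sqrt\rho\log\rho)}$. Take $\rho=\lceil\log N\rceil^{2t}$ for a fixed integer $t>2/\varepsilon$. The time is quasi-polynomial, and $\log k=O(\rho^{1/2+1/(2t)}\log\rho)$. So $(\log k)^{2-\varepsilon}\le\rho$ for large $N$. ∎

## 3 A Rounding Algorithm for Paths

A column $l$ of F2 is a connected vertex set $V_l$ with a color $q(l)$. Its cost is $c_l=\sum_{i\in V_l}c_{iq(l)}$. The linear relaxation is
$$
(F2)\left\{\begin{array}{llll}
z=\text{Min} & \displaystyle\sum_l c_l\lambda_l & & (1)\\
\text{Subject to} & \displaystyle\sum_{l:\,i\in V_l}\lambda_l=1 & \forall i\in V & (2)\\
& \displaystyle\sum_{l:\,q(l)=q}\lambda_l\le\gamma_q & \forall q\in[k] & (3)
\end{array}\right.
$$
with $\lambda\ge0$. On a path it has $O(kn^2)$ columns and can be solved directly.

**Theorem 3** *Let $G$ be a path with non-negative costs, let $g=\min_q\gamma_q$, and let $M\ge2$ be an integer such that*
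$$M>\Delta:=3\left\lfloor\frac{\log(k+1)}{\log(Mg)}\right\rfloor+7.$$
*A $(5M+2)$-relaxed assignment of cost at most $\frac{M}{M-\Delta}z$ can be found deterministically, in time polynomial in $M$ and the input size.*

The plan is to multiply the fractional solution by $M$ and round it so that each vertex is still covered $M-\Delta$ times. A cheapest single cover is then extracted. The rounding uses the following lemma, proved by the method of Beck and Fiala [4] and Karp et al. [6].

**Lemma 2** *Consider items $p$ with rational weights $x_p\ge0$, costs $c_p$, and non-negative vectors $a_p\in\mathbb Q^k$ whose coordinates sum to at most $\tau$. The items are partitioned into groups. Each group has at most $b$ ordered rows, and each item belongs to consecutive rows of its group. Suppose the total weight in each row is an integer.*

*Then each weight can be rounded up or down, in polynomial time, so that the row totals are preserved, $\sum c_px_p$ does not increase, and each coordinate of $\sum x_pa_p$ increases by at most $\tau(b+1)$.*

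**Proof:** Let $F\ne\emptyset$ be the current set of items with non-integer weight. Consider a group containing $f\ge1$ of them. Its matrix has consecutive ones in each column, so it is totally unimodular. If these $f$ columns were independent, the integer row totals would force integer weights. So the changes to these weights that preserve the row totals form a space of dimension at least
$$\max\{1,f-b\}\ge f/(b+1).$$
Over all groups, the dimension is at least $|F|/(b+1)$.

Call coordinate $q$ *heavy* if $\sum_{p\in F}a_{pq}>\tau(b+1)$. There are fewer than $|F|/(b+1)$ heavy coordinates. Hence some non-zero change on $F$ preserves both the row totals and the heavy coordinates of $\sum x_pa_p$. Choose its sign so that the cost does not increase, and move until another weight becomes an integer. Repeat until $F$ is empty.

A coordinate is unchanged while it is heavy. Afterwards each remaining weight moves by less than 1, so the coordinate grows by at most $\tau(b+1)$. ∎

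**ALGORITHM PATH FOR RELAXED γ-CAP**

**Step 0** *Definitions.*

Number the vertices $1,\ldots,n$ along the path. A *patch* $p$ is an interval $\{\alpha+1,\ldots,\beta\}$ together with a coloring of it. Its *ends* are $\alpha$ and $\beta$. Its cost is that of the coloring, and $a_{pq}$ is its number of components of color $q$, divided by $\gamma_q$. Restricting a patch to a subinterval increases neither its cost nor any $a_{pq}$. A *dummy* is an item with zero cost and zero vector that covers no vertex.

Put $b=Mg$ and $h=\lfloor\log_b(k+1)\rfloor+2$, so that $\Delta=3h+1$.

**Step 1** *Patches.*

Solve F2 and view each column as an arc from its left end to its right end. By F2.2, $\lambda$ is a unit flow from 0 to $n$. Decompose it into weighted directed paths, each of which partitions $V$ into colored intervals.

Scan each partition from the left. Close a patch as soon as the sum of $1/\gamma_{q(l)}$ over its intervals reaches $1/g$, or at the end of the partition. Give the patch $M$ times the weight of its directed path.

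**Step 2** *Marks.*

Set $m_0=0$. While $m_r<n$, let $m_{r+1}$ be the least integer such that the patches with right end in $(m_r,m_{r+1}]$ weigh at least 1. This produces marks $m_0<\cdots<m_s=n$. A patch *touches* the marks in $[\alpha,\beta]$. Discard the patches that touch none.

The *level* of $m_r$ is the largest $e\le h-1$ such that $b^e$ divides $r$. The level of a patch is the largest level of a mark it touches. Split each patch at the first and last marks of that level which it touches. This gives a *left tail*, a *middle* and a *right tail*, which inherit its weight and level. Omit empty pieces. The *anchor* of a tail is the mark at which it was split off.

**Step 3** *Groups.*

A *block* of level $e$ consists of the marks with indices $(fb+i)b^e$, $0\le i<b$, for a fixed $f$. The middles of level $e$ with both ends in one such block form a group. Its rows are the stretches between consecutive marks of the block, and each middle belongs to the rows it covers. Add to each row a dummy of weight less than 1 that makes its total an integer.

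Sort the tails with the same level, side and anchor by decreasing length. Append a dummy that makes their total weight an integer. Cut this list into consecutive groups of weight 1, dividing an item's weight between copies when necessary, as in Shmoys and Tardos [13]. Each of these groups has a single row.

**Step 4** *Rounding and final solution.*

Apply lemma 2 with $\tau=2/g$. Among the pieces of positive rounded weight, find a cheapest cover of $V$ and make it minimal under inclusion. Order its pieces from the left, and remove from each the vertices covered by earlier ones. Return the resulting assignment.

**Proof of theorem 3:** After step 1, each vertex is covered with weight $M$, the weighted cost is $Mz$, and $\sum_p x_pa_{pq}\le M$ for every $q$. Each patch has $\sum_qa_{pq}\le2/g$.

In each partition, all patches but the last reached the threshold $1/g$. By F2.3, the total weight of the patches is therefore at most $M(1+gk)\le b(k+1)$. It follows that $s\le b(k+1)<b^h$.

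Every middle of level $e$ has both ends in one block. For $e=h-1$ there is only one block. For $e<h-1$, a middle joining two blocks would touch a mark of higher level. So the groups contain all pieces, and lemma 2 applies.

Fix a vertex $i$, with $m_r<i\le m_{r+1}$. A discarded patch covering $i$ has its right end strictly between these marks. Such patches weigh less than 1 in total. At each level $e$, rounding loses at most three more units of coverage at $i$:

- The middles covering $i$ are the items of one row, apart from its dummy. The row total is preserved and the dummy ends with weight at most 1. So the loss is at most 1.
- The right tails covering $i$ all have the same anchor, namely the last mark below $i$ whose index is divisible by $b^e$. They form an initial part of one sorted list. If their weight is $\omega$, they fill $\lfloor\omega\rfloor$ whole groups, each of which keeps total weight 1. So the loss is less than 1.
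- The left tails are symmetric.

Thus each vertex is covered at least $M-1-3h=M-\Delta$ times after rounding.

Splitting preserves the cost, and discarding and rounding do not increase it. The rounded weights divided by $M-\Delta$ therefore form a fractional cover of cost at most $Mz/(M-\Delta)$. Interval matrices are totally unimodular, so a cheapest integral cover costs no more and is found in polynomial time. Removing the overlaps leaves each piece an interval and does not raise the cost.

Finally, each patch gave at most three pieces, so $\sum_px_pa_{pq}\le3M$ before rounding. After rounding, this sum is at most
$$3M+2(b+1)/g\le5M+2.$$
Every piece in the cover has rounded weight at least 1. Hence color $q$ has at most $(5M+2)\gamma_q$ components. ∎

**Corollary 1** *Let $0<\varepsilon\le1$ and $k\ge16$. On paths with non-negative costs, a ρ-relaxed assignment of cost at most $(1+\varepsilon)z$ can be found with $\rho=O(\log k/(\varepsilon\log\log k))$, in time polynomial in $1/\varepsilon$ and the input size.*

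**Proof:** Take $M=\lceil C\log k/(\varepsilon\log\log k)\rceil$. Then $\Delta=O(\log k/\log\log k)$, uniformly for $C\ge1$. For a large enough constant $C$ we have $\Delta\le\varepsilon M/2$, and so $M/(M-\Delta)\le1+\varepsilon$. ∎

## 4 A Class of Tight Instances

We now show that the analysis of section 3 cannot be improved by more than constant factors.

**Theorem 4** *Let $\rho,g,h$ be positive integers with $h\le\rho+1$. Put $d=(\rho+1)g$ and $B=2d^2$. For every $k\ge11d^{h+2}$, there is an instance on a path with $k$ colors, non-negative costs and all $\gamma_q=g$, such that*
$$z\le B\left(1-\frac h{\rho+1}\right)\qquad\text{and}\qquad OPT_\rho\ge B\left(1-\frac1{2d}\right).$$

**Proof:** Take the complete $d$-ary tree of depth $h$, with an uncolored root and all leaves as terminals. Give each set of $d$ siblings its own color. The path of section 2.1 for this tree uses at most $5d^h$ colors.

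Concatenate $B$ copies of this path, with disjoint colors. Allowed colors cost 0 and forbidden ones now cost $B$. Add a color $*$ that costs 1 at the first vertex of each copy and 0 elsewhere. This makes at most $11d^{h+2}$ colors, and any further colors are forbidden everywhere.

For the fractional solution, give weight $1/(\rho+1)$ to the interval $I_u$ of each colored node, in the color of $u$. Each such color has total weight $g$. Give weight $1-h/(\rho+1)$ to the whole path in color $*$. The terminal vertices are then covered with weight exactly 1. The other vertices are covered with weight at most 1, and their private colors supply the rest. This proves the bound on $z$.

Now take a ρ-relaxed assignment. We may assume that it uses no forbidden color. The tree has no cut of load at most $\rho g<d$, since one could always descend to a child outside the cut. By lemma 1, color $*$ must appear in every copy. If the first vertex of a copy has another color, then a component of color $*$ begins inside that copy. This happens in fewer than $d$ copies, so the cost is at least $B-d=B(1-1/(2d))$. ∎

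Let $\Gamma(k,g,\rho)$ be the supremum of $OPT_\rho/z$ over paths with $k$ colors, non-negative costs and $\min_q\gamma_q=g$. We read $0/0$ as 1.

**Corollary 2** *Let $\rho\ge2$ be an integer and put $\theta=\log k/\log(\rho g)$. If $\rho\le\theta/7$, then $\Gamma(k,g,\rho)=\infty$. If $\theta\ge12$ and $\rho\ge84\theta$, then*
$$1+\frac{\theta}{36\rho}\le\Gamma(k,g,\rho)\le1+\frac{84\,\theta}{\rho}.$$

**Proof:** We have $d\le(\rho g)^2$ and $11\le(\rho g)^4$. So theorem 4 applies whenever $1\le h\le\rho+1$ and $2h+8\le\theta$.

If $\rho\le\theta/7$, take $h=\rho+1$. This gives $z=0<OPT_\rho$.

In the second case take $h=\lfloor\theta/2\rfloor-4\ge\theta/12$, and put $y=h/(\rho+1)$. Since $1/d\le y<1$, the ratio is at least
$$\frac{1-y/2}{1-y}\ge1+\frac y2\ge1+\frac{\theta}{36\rho}.$$
For the upper bound, use theorem 3 with $M=\lfloor(\rho-2)/5\rfloor\ge\rho/6$. Then $Mg\ge\sqrt{\rho g}$, so $\Delta\le6\theta+10\le7\theta\le M/2$. The ratio is at most $1+2\Delta/M\le1+84\theta/\rho$. ∎

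For $g=1$, the ratio thus becomes finite at $\rho=\Theta(\log k/\log\log k)$. Larger limits help only slowly: a constant ρ gives a finite ratio only when $g\ge k^{\Omega(1)}$.

The same statements hold for the cut formulation F1 of [11], because the two bounds coincide on trees. It is shown there that F2 is at least as strong, and that F1 implies $y^q_{ij}+y^q_{ji}\le\min\{x_{iq},x_{jq}\}$. Summing its constraints F1.4 over $i$ and using F1.3 gives
$$\gamma_q\ge\sum_{i\in V}x_{iq}-\sum_{ij\in E}\min\{x_{iq},x_{jq}\}.$$
On a tree, the right side is the mean number of components of $\{i:x_{iq}>t\}$, for $t$ uniform in $[0,1]$. Giving each such component its probability as weight yields a solution of F2 with the same cost.

Finally, no polylogarithmic rounding of these formulations extends to trees, or even to stars. Let $r\ge2$, let all $\gamma_q=1$, and let the center allow colors $1,\ldots,r$. For each $(j,i)\in[r]^2$, attach $r$ leaves that allow a color $(j,i)$ and all colors in $[r]\setminus\{j\}$. Then $k=r+r^2$.

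Give weight $1/r$ to each color $j\in[r]$ on the set of all vertices that allow it, and to each single leaf in its color $(j,i)$. This shows that $z=0$. In an assignment of cost 0, the center has some color $j$. The $r^2$ leaves that forbid $j$ are then separate components, and they share $2r-1$ colors. Some color has more than $r/2=\Omega(\sqrt k)$ components.
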